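# A lower bound for adaptive sampling in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The adaptive sampler of Nott and Kohn (2005) saves time by avoiding evaluations of the marginal likelihood. We ask how many more evaluations could be avoided by any method that sees the data only through such evaluations. We construct Gaussian linear regression problems with \(k\) predictors and models of size about \(D\), on which estimating one inclusion probability with root mean squared error \(\varepsilon\) takes

\[
\text{a number of evaluations of order }\min(\tau D/\varepsilon^2,\;k^2).
\]

Here \(\tau\ge1\) plays the role of an inefficiency factor, \(C\tau\log k\le D\le k/(C\tau)\), and \(k^{-3}\le\varepsilon\le c\), for absolute constants \(c\) and \(C\). The first term is attained by a random scan version of the Nott–Kohn sampler with its limiting proposals, and the second by reconstructing the whole posterior distribution. On these problems, therefore, no further adaptation, blocking or nonreversibility gains more than a constant factor until the budget is large enough to learn every interaction between predictors. All methods receive one posterior draw as a starting value. Evaluations have finite but arbitrarily high precision, and the sample size in the examples is very large.

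*Some key words:* Adaptive Markov chain Monte Carlo; Best linear prediction; Inefficiency factor; Query complexity.

## 1. INTRODUCTION

The main expense in Bayesian variable selection is usually the repeated calculation of marginal likelihoods. Let \(y\) be a vector of \(n\) responses, and let \(\gamma\in\{0,1\}^k\) indicate which of \(k\) predictors enter the model

\[
y=X_\gamma\beta_\gamma+\epsilon,\qquad \epsilon\sim N(0,\sigma_e^2I),
\]

where \(X_\gamma\) also contains an intercept. The posterior distribution is proportional to \(p(\gamma)p(y\mid\gamma)\). A sweep of the Gibbs sampler computes \(k\) values of \(p(y\mid\gamma)\).

Kohn, Smith and Chan (2001) observed that a Metropolis–Hastings update needs no evaluation when it proposes the current state. Nott and Kohn (2005) exploit this by learning best linear approximations to the full conditional probabilities as the chain runs. They compare samplers by the inefficiency factor and the cost of a sweep. If these are of orders \(\tau\) and \(D\), then \(T\) evaluations give a mean squared error of order \(\tau D/T\).

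Each factor in this expression looks improvable. Block updates might reduce \(D\), and persistent motion in model size might reduce \(\tau\). An approximation to the posterior that improves as the run proceeds might beat the rate \(1/T\). Later methods pursue ideas of this kind; see Zanella and Roberts (2019), Griffin, Łatuszyński and Steel (2021) and Gagnon and Maire (2024).

The purpose of this paper is to show that none of these improvements can be guaranteed. For \(D\) and \(\tau\) in the range stated in the summary, we give regression problems on which a random scan Nott–Kohn sampler, in stationarity and with its limiting proposals, achieves mean squared error \(O(\tau D/T)\). Every algorithm based on \(T\) finite precision evaluations has worst-case error at least of this order, for \(\tau D\le T\le ck^2\). The bounds have no logarithmic factors, and the range of \(T\) cannot be extended beyond order \(k^2\).

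Complexity theory for variable selection has mostly concerned particular Markov chains (Yang, Wainwright and Jordan, 2016; Zhou et al., 2022). Pozza and Zanella (2025) limit the gains available within the class of multiproposal chains. Lower bounds for arbitrary algorithms are known in other settings. Mathé and Novak (2007) treat integration against an otherwise unrestricted density with a bounded ratio of maximum to minimum. The result closest in form to ours is that of Ge, Lee and Lu (2020), who show that a log-concave normalizing constant in dimension \(d\) requires \(d^{1-o(1)}\varepsilon^{-2+o(1)}\) queries. Their upper bound has a higher power of \(d\). Both papers hide information in many separate cells, a freedom that a regression likelihood does not offer. Chewi et al. (2023) and Zhou and Suzuki (2026) bound the cost of producing one draw from a continuous target. Such bounds leave open whether learning makes later draws cheaper. We know of no earlier lower bound for inclusion probabilities that is sharp jointly in model size, inefficiency and accuracy.

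Our proof compares two Gaussian laws for the interactions between predictors, which differ only in variance. The difficulty of learning a scale from few measurements is familiar from trace estimation (Wimmer, Wu and Zhang, 2014). Gaussian random potentials, adaptive linear measurements and second moment calculations are also used by Zhou and Suzuki (2026). The additional work here is to make one inclusion probability respond to the variance at the largest possible rate, and to analyse the sampler on the same sparse problems.

Section 2 gives the prior distributions, and Section 3 defines the algorithms and states the results. Section 4 constructs the examples and Section 5 discusses their scope. Proofs are in the appendices.

## 2. PRIOR DISTRIBUTIONS

We use the prior of Nott and Kohn (2005). The predictors are centred and the intercept column has unit length. Write \(|\gamma|=\sum_j\gamma_j\) and \(q_\gamma=|\gamma|+1\), and let \(\mathrm{SSE}(\gamma)\) be the residual sum of squares.

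Given \(\gamma\) and \(\sigma_e^2\), the coefficients are normal and centred at their least squares estimates. The intercept has variance \(n^2\sigma_e^2\). Independently, the slopes have \(n\) times the sampling covariance matrix of their estimates. The prior for \(\sigma_e^2\) is inverse gamma with shape \(5/2\) and scale \(7\,\mathrm{SSE}(\gamma)/\{2(n-q_\gamma)\}\). Integration gives

\[
p(y\mid\gamma)=K_n(1+n)^{-|\gamma|/2}\left\{\frac{\mathrm{SSE}(\gamma)}{n-q_\gamma}\right\}^{-n/2}(n+7-q_\gamma)^{-(n+5)/2},\tag{1}
\]

where \(K_n\) depends only on \(n\).

The indicators are independent Bernoulli\((\varpi)\) given \(\varpi\), and \(\varpi\sim\mathrm{Beta}(a,b)\). We take

\[
a=D/\tau,\qquad b=(k-D)/\tau ,
\]

so that \(|\gamma|\) has prior mean \(D\) and prior variance of order \(\tau D\). Throughout, \(k=2m+1\) is odd, \(D\) is an integer, \(\tau\ge1\), and

\[
C_0\,\tau\log k\le D\le k/(C_0\tau),\tag{2}
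\]

where \(C_0\) is a sufficiently large absolute constant. The letters \(c\) and \(C\) denote positive absolute constants that may change from line to line.

## 3. SAMPLING SCHEMES AND THEIR COST

### 3.1 Algorithms based on evaluations

Fix a precision \(0<\eta\le k^{-6}\), which may be arbitrarily small. An *evaluation* at \(\gamma\) returns \(\log p(y\mid\gamma)\) rounded to the nearest multiple of \(\eta\).

An *algorithm* is told the prior and a family to which the data set belongs. It receives one exact posterior draw, so burn-in is free. It then requests evaluations at any models it likes, using randomization and all previous answers, and returns an estimate of

\[
\mu=\mathrm{pr}(\gamma_1=1\mid y).
\]

Its *cost* is the expected number of evaluations. Memory and all other computation are free. The algorithm need not be a Markov chain or use ergodic averages.

### 3.2 The best linear predictor sampler

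Let \(\bar\gamma\) and \(\Sigma\) be the posterior mean and covariance matrix of \(\gamma\), and fix \(\lambda\in[0,\infty]\). With its running moments replaced by their limits, the Nott–Kohn proposal is based on

\[
\psi_j=\bar\gamma_j+\Sigma_{j,-j}(\Sigma_{-j,-j}+\lambda I)^{-1}(\gamma_{-j}-\bar\gamma_{-j}).\tag{3}
\]

Let \(q_j\) be \(\psi_j\) truncated to \([\delta_j,1-\delta_j]\). We keep their value \(\delta_1=0.01\) for the predictor of interest and put \(\delta_j=\delta=D/k\) for \(j\ge2\).

An update chooses \(j\) uniformly, proposes a Bernoulli\((q_j)\) value for \(\gamma_j\), and applies the Metropolis–Hastings rule. An evaluation is needed only if the proposed value differs from the current one. A sweep consists of \(k\) updates. The chain starts at the free posterior draw, and \(\mu\) is estimated by averaging \(\gamma_1\) over all updates.

We call this the *tuned* sampler. Since (3) uses posterior moments, we also consider the *untuned* sampler, which has \(\psi_j\equiv0\) and is an algorithm in the sense of Section 3.1.

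### 3.3 Main results

**Theorem 1.** *Assume (2), and fix \(\eta\) and \(\lambda\) as above. There are a sample size \(n\) and a family \(\mathcal F\) of data sets \((X,y)\), each satisfying \(1/3\le\mu\le2/3\) and \(D/2\le E(|\gamma|\mid y)\le CD\), with the following properties.*

*(a) On every member of \(\mathcal F\), and for \(1\le s\le k^2/D\), running the tuned or untuned sampler for \(s\) sweeps has cost at most \(CDs\) and mean squared error at most \(C\tau/s\).*

*(b) Let \(T\) be an integer with \(\tau D\le T\le ck^2\). Every algorithm whose cost is at most \(T\) throughout \(\mathcal F\) has mean squared error at least \(c\tau D/T\) on some member of \(\mathcal F\).*

*(c) On every member of \(\mathcal F\), the evaluations at models with at most two predictors determine \(\mu\) to within \(Ck^{-4}\).*

**Proof.** See Appendix A.

**Theorem 2.** *For the family in Theorem 1 and \(k^{-3}\le\varepsilon\le c\), the smallest worst-case cost of an algorithm with mean squared error at most \(\varepsilon^2\) throughout \(\mathcal F\) lies between two positive absolute multiples of*

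\[
\min(\tau D/\varepsilon^2,\;k^2).
\]

**Proof.** See Appendix A.

For example, take \(\tau=1\) and \(D\) proportional to \(k\). The cost is then of order \(k/\varepsilon^2\) until \(\varepsilon\) falls to order \(k^{-1/2}\). If instead \(D\) is proportional to \(\log k\), the sampler has the optimal order for about \(k^2/\log k\) sweeps.

## 4. THE EXAMPLES

### 4.1 Construction

Write \(t=\gamma_1\), arrange the other predictors in \(m\) pairs, and put

\[
x_i=\gamma_{2i}-\gamma_{2i+1},\qquad N=\sum_{j\ge2}\gamma_j,\qquad F(N)=\tfrac12N(N-1),\qquad H(x)=\sum_{i<i'}J_{ii'}x_ix_{i'} .
\]

Here \(J\) is a symmetric matrix with zero diagonal. The log marginal likelihood will be arbitrarily close to the quadratic polynomial

\[
\Phi_J(\gamma)=\ell_0+\ell_1N+\ell_2t+utN-\tfrac12\sigma_0^2F(N)+H(x)-\Lambda\sum_i\gamma_{2i}\gamma_{2i+1}.\tag{4}
\]

In this expression \(\sigma_0^2=\theta/D\) and \(u=\omega(\tau D)^{-1/2}\). The small absolute constants \(\theta,\omega\in(0,1)\) are fixed in the proofs, before \(C_0\). The numbers \(\ell_0,\ell_1,\ell_2,\Lambda\) are common to the whole family, so only \(J\) is unknown.

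We first take \(\Lambda=\infty\), which allows at most one predictor from each pair. We call \(\pi(\gamma)\propto p(\gamma)e^{\Phi_J(\gamma)}\) the *ideal posterior*. Its states are the pairs \((t,x)\) with \(x\in\{-1,0,1\}^m\), and \(N\) counts the nonzero \(x_i\).

Under a law \(\mathbb P_\zeta\), let the \(J_{ii'}\), \(i<i'\), be independent \(N(0,\sigma^2)\), where

\[
\sigma^2=\sigma_0^2-2\zeta,\qquad 0\le\zeta\le\sigma_0^2/\{4(\tau D)^{1/2}\}.
\]

Let \(\mathbb Q_\zeta\) be the joint law of \((J,\gamma)\) proportional to \(\mathbb P_\zeta(dJ)\,p(\gamma)e^{\Phi_J(\gamma)}\). This is the planted law used in the study of disordered systems. Under \(\mathbb Q_\zeta\), the distribution of \(\gamma\) given \(J\) is \(\pi\). Completing the square shows that, given \(\gamma\), the \(J_{ii'}\) are independent \(N(\sigma^2x_ix_{i'},\sigma^2)\). Also, \(x\) is uniform given \((t,N)\), and \((t,N)\) has probability function

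\[
w(t,l)\propto\Gamma(a+t+l)\,\Gamma(b+k-t-l)\,2^l\binom ml e^{\ell_1l+\ell_2t+utl-\zeta F(l)}.
\]

Define

\[
B_t(l)=\frac{(l+1)w(t,l+1)}{w(t,l)}=\frac{2(m-l)(a+t+l)}{b+2m-t-l}\,e^{\ell_1+ut-\zeta l}.\tag{5}
\]

Choose \(\ell_1\) so that \(B_0(D)=D\) when \(\zeta=0\); then \(e^{\ell_1}\le3\). Choose \(\ell_2\) so that \(w(1,D)=w(0,D)\).

### 4.2 Dependence on the interactions

Write \(\bar\mu(\zeta)=w(t=1)\), and write \(w_\zeta\) when the dependence of \(w\) on \(\zeta\) matters.

**Lemma 1.** *We have \(0.4\le\bar\mu(\zeta)\le0.6\), and*

\[
\bar\mu(0)-\bar\mu(\zeta)\ge c\,\zeta D(\tau D)^{1/2},\qquad \|w_0-w_\zeta\|_{TV}\le C\zeta D(\tau D)^{1/2}.
\]

**Lemma 2.** *With \(\mathbb Q_\zeta\)-probability at least \(0.95\), the matrix \(J\) is such that*

\[
|\pi(t=1)-\bar\mu(\zeta)|\le C(\tau D)^{1/2}/k,\qquad 0.8D\le E_\pi N\le CD,
\]

*and both samplers, run on \(\pi\) without rounding, satisfy the bounds of Theorem 1(a).*

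These lemmas explain the rate. Each evaluation is a linear measurement of \(J\), so \(T\) evaluations determine \(\sigma^2\) only to relative accuracy \(T^{-1/2}\). By Lemma 1 this leaves an uncertainty of order \((\tau D/T)^{1/2}\) in \(\bar\mu\). By Lemma 2 the other features of \(J\) matter less than this until \(T\) is of order \(k^2\).

### 4.3 Realization as a regression problem

**Lemma 3.** *For every polynomial \(\Phi\) of degree at most two on \(\{0,1\}^k\), there are data sets of every sufficiently large size \(n\) such that*

\[
\max_\gamma|\log p(y\mid\gamma)-\Phi(\gamma)|\to0\qquad(n\to\infty).
\]

*The convergence is uniform over bounded sets of coefficients.*

The three lemmas are proved in Appendix A. In the designs of Lemma 3 the correlations between predictors tend to zero, so the lower bound does not come from multicollinearity.

## 5. DISCUSSION AND CONCLUSIONS

The product of inefficiency and cost per sweep is normally used to compare Markov chains. On our examples it describes the difficulty of the estimation problem itself, up to the point where the posterior can be reconstructed. The saving from \(k\) to order \(D\) evaluations per sweep is available, but no further saving in order is. The untuned sampler attains the same order, so on this family the overall inclusion rate \(D/k\) is all that a proposal needs to know.

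The result concerns a constructed family, and larger gains are possible on other data. It does not cover methods that use \(X\) and \(y\) other than through marginal likelihood values. The upper bound is for random scans with fixed proposals in stationarity, whereas Nott and Kohn scan in random permutations and estimate the moments as they go. The lower bound does cover their algorithm, including its block versions.

Two restrictions come from the proof. The approximation error in Lemma 3 decreases only like \(1/\log n\), so \(n\) is enormous, and rounding is needed to hide that error. We do not know whether Theorem 1 holds with \(n\) polynomial in \(k\), or with exact real evaluations.

## APPENDIX A

We write \(\Delta f(l)=f(l+1)-f(l)\), put \(M=9D\), and usually omit the subscript \(\zeta\). We repeatedly use the fact that two nondecreasing functions of one random variable have nonnegative covariance.

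**Proof of Lemma 1.** The argument uses the birth–death form of Stein's identity; see Brown and Xia (2001). Until \(\omega\) is chosen, the constants do not depend on \(\theta\) or \(\omega\).

For \(t\in\{0,1\}\) and \(0\le z\le u\), let \(v\) be the law on \(\{0,\dots,m\}\) with

\[
\frac{(l+1)v(l+1)}{v(l)}=B(l)=(a+t+l)R(l),\qquad R(l)=\frac{2(m-l)e^{\ell_1+z-\zeta l}}{b+2m-t-l}.
\]

The choice \(z=ut\) gives \(w(\cdot\mid t)\). The function \(R\) is decreasing. By (2) and the choice of \(\ell_1\),

\[
R(0)\le\frac{\tau}{\tau+1}\,\frac{m\,e^u}{m-D}\le1-\frac1{4\tau},\qquad R(D)=\frac{\tau}{\tau+1}+O\{(\tau D)^{-1/2}\},
\]

and \(-\Delta R\le C(m^{-1}+\zeta)\le C/(\tau D)\).

Put \(d(l)=l-B(l)\). Since \(\Delta d(l)=1-R(l+1)-(a+t+l)\Delta R(l)\), we obtain

\[
\frac1{4\tau}\le\Delta d(l)\le\frac C\tau\Big(1+\frac lD\Big),\qquad |d(D)|\le C(D/\tau)^{1/2}.\tag{6}
\]

For \(l\ge8D\) we have \(v(l+1)/v(l)\le e^{-1/(8\tau)}\). Hence \(v(N\ge8D+j)\le e^{-j/(8\tau)}\) for \(j\ge0\), and (2) gives

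\[
E\{e^{6\sigma^2N}1(N\ge M)\}\le k^{-30}.\tag{7}
\]

In particular \(EN^2\le CD^2\).

Summation by parts gives, for every \(f\),

\[
E\{d(N)f(N)\}=E\{B(N)\Delta f(N)\}=E\{N\Delta f(N-1)\}.\tag{8}
\]

Thus \(Ed(N)=0\) and \(Ed(N)^2\le CD/\tau\). Because \(|N-D|\le4\tau|d(N)-d(D)|\), it follows that

\[
E(N-D)^2\le C\tau D,\qquad EN\ge0.9D.\tag{9}
\]

Since \(\Delta F(l)=l\), (6) and (8) imply

\[
EN=\mathrm{cov}(d,N)\le C\tau^{-1}\{\mathrm{var}(N)+D^{-1}\mathrm{cov}(N,F)\}.
\]

Also \(\mathrm{cov}(N,F)=\frac12E\{(N-EN)^2(N+EN-1)\}\ge cD\,\mathrm{var}(N)\). Therefore

\[
\mathrm{cov}(N,F)\ge c\tau D^2.\tag{10}
\]

Now let \(\bar p(l)=w(t=1\mid N=l)\). The corresponding odds are proportional to \((a+l)e^{ul}/(b+2m-l)\) and equal one at \(l=D\). Treating \(l\) as real, we have \(\bar p(l)/(a+l)\le1/D\), and differentiation gives

\[
0\le\Delta\bar p\le D^{-1}+u/4+m^{-1}\le u
\]

when \(C_0\) is large. By (9), \(|E_w(\bar p\mid t)-\frac12|\le C\omega\). Choose \(\omega\) so that this is at most \(0.1\). This proves the bounds on \(\bar\mu\).

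The law \(w(\cdot\mid1)\) is obtained from the law with \((t,z)=(0,u)\) by an increasing tilt. Integrating (10) over \(z\in[0,u]\) therefore gives

\[
-\frac{d}{d\zeta}\,\mathrm{logit}\,\bar\mu=E_w(F\mid t=1)-E_w(F\mid t=0)\ge cu\tau D^2,
\]

which proves the separation. Finally, \(dw/d\zeta=-w(F-E_wF)\), and (9) gives

\[
E_w|F-E_wF|\le2E_w|F(N)-F(D)|\le CD(\tau D)^{1/2}.
\]

This proves the total variation bound. ∎

We record two consequences. First, with \(A_0=1-E_w(\bar p\mid1)+E_w(\bar p\mid0)\ge0.8\),

\[
t-E_w(\bar p\mid t)=A_0(t-\bar\mu),\tag{11}
\]

because both sides are affine in \(t\), with the same slope and mean zero.

Second, under \(w(\cdot\mid t)\) define, for \(0\le l<m\),

\[
g_t(l)=\frac{\mathrm{cov}\{1(N>l),\bar p(N)\}}{\mathrm{cov}\{1(N>l),d(N)\}},
\]

and put \(g_t(-1)=g_t(m)=0\). The denominator is \(B_t(l)w(l\mid t)\) by (8), and \(4\tau u\,d-\bar p\) is nondecreasing. Hence

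\[
\bar p(l)-E_w(\bar p\mid t)=l\,g_t(l-1)-B_t(l)g_t(l),\qquad 0\le g_t\le4(\tau/D)^{1/2}.\tag{12}
\]

**Proof of Lemma 2.**

*Step 1: the distribution of model size.* Let \(Y_l\) be the average of \(\exp\{H(x)-\sigma^2F(l)/2\}\) over all \(x\) with \(N=l\), and let \(Y=\sum_{t,l}w(t,l)Y_l\). Under \(\pi\), the pair \((t,N)\) has probabilities \(w(t,l)Y_l/Y\). Under \(\mathbb Q\), the matrix \(J\) has density \(Y\) with respect to \(\mathbb P\). We claim that

\[
E_{\mathbb P}(\Delta Y_l)^2\le C/k^2\qquad(l<M).\tag{13}
\]

We use an expansion over graphs with even degrees, as in Aizenman, Lebowitz and Ruelle (1987). Take independent uniform \(x\) and \(x'\) of sizes \(l\) and \(l'\), and put \(W=\sum_{i<i'}x_ix_{i'}x'_ix'_{i'}\). Then \(E_{\mathbb P}(Y_lY_{l'})=Ee^{\sigma^2W}\).

A monomial in \(x\) involving \(r\) distinct coordinates has mean zero unless all its exponents are even. In that case its mean is \(P_r(l)=(l)_r/(m)_r\), where \((l)_r\) is the falling factorial. Expanding the exponential gives

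\[
E_{\mathbb P}(Y_lY_{l'})=1+\sum_{r\ge2}c_rP_r(l)P_r(l'),
\]

with coefficients \(c_r\ge0\) that do not depend on \(l\) or \(l'\). For \(l<M\),

\[
0\le\Delta P_r(l)\le rP_r(M)/M\le P_r(2M)/M.
\]

Consequently \(E_{\mathbb P}(\Delta Y_l)^2\le\mathrm{var}_{\mathbb P}(Y_{2M})/M^2\).

Now take \(l=l'=2M\), and condition on the number \(L\le2M\) of coordinates at which both vectors are nonzero. Then \(W=(V^2-L)/2\), where \(V\) is a sum of \(L\) independent signs. Thus \(EW=0\) and \(EW^2=F(L)\). Bonami's inequality for quadratic polynomials in signs gives \(EW^4\le81F(L)^2\). For small \(\theta\) we also have \(Ee^{\sigma^2V^2}\le(1-2\sigma^2L)^{-1/2}\le2\). The inequality \(e^z\le1+z+\frac12z^2e^{\max(z,0)}\) and the Cauchy–Schwarz inequality now give

\[
\mathrm{var}_{\mathbb P}(Y_{2M})\le C\sigma^4EF(L)=C\sigma^4F(m)P_2(2M)^2\le C\sigma^4M^4/m^2 .
\]

This proves (13).

Since \(Y_0=1\), (7) and (13) show that \(\max_{l\le M}|Y_l-1|\) and \(|Y-1|\) have \(\mathbb P\)-expectations at most \(CD/k\). By Markov's inequality and (2), the event

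\[
\max_{l\le M}|Y_l-1|\le0.01,\qquad |Y-1|\le0.01,\qquad \sum_{t,\,l<M}w(t,l)(\Delta Y_l)^2\le C/k^2\tag{14}
\]

has \(\mathbb P\)-probability at least \(0.99\), and hence \(\mathbb Q\)-probability at least \(0.98\). On this event \(E_\pi N\ge0.8D\), by (7) and (9).

*Step 2: the cost of a sweep.* Write \(\gamma+j\) for the model obtained by adding predictor \(j\). For \(j\ge2\), put \(o_j=\pi(\gamma+j)/\pi(\gamma)\) if the pair containing \(j\) is empty, and \(o_j=0\) otherwise. The two members of an empty pair \(i\) have

\[
o_j=\frac{B_t(N)}{2(m-N)}\,e^{\pm h_i-\sigma^2N/2},\qquad h_i=\sum_{i'}J_{ii'}x_{i'}.
\]

Under \(\mathbb Q\), given \(\gamma\), these \(h_i\) are independent normal variables with mean zero and variance \(\sigma^2N\). Put \(\Omega=E_\pi\sum_{j\ge2}o_j^2\). By (5) and (7),

\[
E_{\mathbb Q}\Omega\le Ck^{-1}E_w\{(D+N)^2e^{\sigma^2N}\}\le CD^2/k.\tag{15}
\]

Let \(p_j=E_\pi(\gamma_j\mid\gamma_{-j})\). The predictor (3) has the same mean as \(p_j\). Its variance is at most that of the best linear predictor, and hence at most that of \(p_j\). For both samplers, therefore,

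\[
E_\pi\psi_j^2\le E_\pi p_j^2=E_\pi(\gamma_jp_j)\le E_\pi o_j^2\qquad(j\ge2).\tag{16}
\]

Also \(E_\pi N=E_\pi\sum_jo_j\le(k\Omega)^{1/2}\). An update of \(j\ge2\) proposes a change with probability at most \(\gamma_j+\delta+|\psi_j|\). Thus a sweep costs at most

\[
1+D+2(k\Omega)^{1/2}.\tag{17}
\]

*Step 3: a decomposition of the estimand.* For \(N<m\) put

\[
S=(m-N)^{-1}\sum_{i:x_i=0}e^{-\sigma^2N/2}\cosh h_i,
\]

and put \(S=1\) if \(N=m\). Then \(\sum_jo_j=B_t(N)S\). Counting additions between successive model sizes gives \(E_\pi(S\mid t,N)=Y_{N+1}/Y_N\) for \(N<m\). For such \(N\), the normal distribution of the \(h_i\) gives

\[
E_{\mathbb Q}\{(S-1)^2\mid\gamma\}\le\frac{e^{\sigma^2N}}{m-N},\qquad E_{\mathbb Q}(S^4\mid\gamma)\le e^{6\sigma^2N}.\tag{18}
\]

By (11) and (12), \(A_0(t-\bar\mu)=r_1+r_2+r_3+r_4\), where

\[
\begin{aligned}
r_1&=t-\bar p(N),\\
r_2&=Ng_t(N-1)-g_t(N)\textstyle\sum_{j\ge2}o_j,\\
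r_3&=g_t(N)B_t(N)\{S-E_\pi(S\mid t,N)\}1(N<M),\\
r_4&=g_t(N)B_t(N)(S-1)-r_3 .
\end{aligned}
\]

Norms and inner products below are in \(L^2(\pi)\). Equations (7), (12) and (18) yield

\[
E_{\mathbb Q}\|r_3\|^2\le\frac{C\tau D}k,\qquad E_{\mathbb Q}r_3^4\le Ck^2,\qquad E_{\mathbb Q}\|r_4\,1(N\ge M)\|^2\le Ck^{-28}.\tag{19}
\]

For \(N<M\) we have \(r_4=g_t(N)B_t(N)\Delta Y_N/Y_N\). So on the event (14),

\[
\|r_4\,1(N<M)\|^2\le C\tau D/k^2.\tag{20}
\]

To handle \(r_3\), restore the prior inclusion probability \(\varpi\) as a latent variable. Given \((J,\varpi,t)\), the law of \(x\) is

\[
\pi_\rho(x)\propto\rho^Ne^{U(x)},\qquad U=H-\tfrac12\sigma_0^2F(N),\qquad \rho=e^{\ell_1+ut}\,\frac{\varpi}{1-\varpi}.\tag{21}
\]

The law of \(x\) given \(N\) does not depend on \(\rho\), so \(r_3\) has mean zero under every \(\pi_\rho\).

Let \(-\mathcal L_\rho\) be the generator of the Gibbs sampler for \(\pi_\rho\) that updates each indicator at rate one. Let \(\mathcal E_\rho\) be its Dirichlet form, and let \(\Pi_\rho\) be the spectral projection of \(\mathcal L_\rho\) onto \((0,1/20)\). Appendix B proves that

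\[
E_{\mathbb Q}\sup_{|f|\le1}\|\Pi_\rho f\|_{\pi_\rho}^2\le k^{-20}.\tag{22}
\]

Split \(r_3\) according to whether \(|r_3|\le k^5\). Equations (19) and (22) show that

\[
\Xi=E\big(\|\Pi_\rho r_3\|^2_{\pi_\rho}\mid J\big)
\]

satisfies \(E_{\mathbb Q}\Xi\le Ck^{-8}\). Markov's inequality now shows that, with \(\mathbb Q\)-probability at least \(0.95\), (14) holds together with

\[
\Omega\le CD^2/k,\qquad \|r_3\|^2\le C\tau D/k,\qquad \|r_4\|^2\le C\tau D/k^2,\qquad \Xi\le Ck^{-8}.
\]

Fix such a \(J\). The bounds on \(E_\pi N\) and on the cost follow from Step 2.

*Step 4: the mean squared error.* Let \(P\) be the kernel of one update, and put \(\partial_jf=f(\gamma+j)-f(\gamma)\). The Dirichlet form per sweep is

\[
\mathcal D(f)=k\langle f,(I-P)f\rangle=\sum\min\{\pi(\gamma)q_j,\ \pi(\gamma+j)(1-q_j)\}(\partial_jf)^2,
\]

where the sum is over edges \((\gamma,\gamma+j)\) in the support of \(\pi\). We show that every \(f\) satisfies

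\[
|\langle t-\bar\mu,f\rangle|\le C\{\tau\mathcal D(f)\}^{1/2}+C(\tau D)^{1/2}k^{-1}\|f\|.\tag{23}
\]

Since \(\bar p(N)=\pi(t=1\mid x)\) and \(\delta_1=0.01\),

\[
|\langle r_1,f\rangle|=|E_\pi\{\bar p(1-\bar p)\partial_1f\}|\le5\,\mathcal D(f)^{1/2}.
\]

Summation by parts gives \(\langle r_2,f\rangle=\sum\pi(\gamma+j)g_t(N)\partial_jf\), where the sum is over edges with \(j\ge2\) and \(N\) is evaluated at \(\gamma\). By the Cauchy–Schwarz inequality and (12),

\[
\langle r_2,f\rangle^2\le\frac{16\tau}D\,\mathcal D(f)\,E_\pi\sum_{j\ge2}\Big(\frac{o_j^2}{q_j}+\frac{o_j}{1-q_j}\Big).
\]

We have \(q_j\ge\delta\) and \((1-q_j)^{-1}\le2+2|\psi_j|/\delta\). By (16), the expectation is at most \(3\Omega/\delta+2(k\Omega)^{1/2}\le CD\). Thus \(\langle r_2,f\rangle^2\le C\tau\mathcal D(f)\).

The Gibbs weight of an edge is at most the smaller of its endpoint probabilities. Averaging over \((\varpi,t)\) therefore gives \(E\{\mathcal E_\rho(f)\mid J\}\le\mathcal D(f)/\delta\). Splitting \(r_3\) by \(\Pi_\rho\) and applying the Cauchy–Schwarz inequality, we obtain

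\[
|\langle r_3,f\rangle|\le\{20\|r_3\|^2\mathcal D(f)/\delta\}^{1/2}+\Xi^{1/2}\|f\|.
\]

Here \(\|r_3\|^2/\delta\le C\tau\), so the small variance of \(r_3\) pays for the crude comparison with the Gibbs sampler. Finally, \(|\langle r_4,f\rangle|\le\|r_4\|\|f\|\). This proves (23).

Taking \(f=1\) in (23) gives the stated bound on \(|\pi(t=1)-\bar\mu|\).

Let \(L=ks\) be the number of updates. For \(z\in[-1,1]\), summing a geometric series gives

\[
L^{-2}\sum_{i,i'=1}^Lz^{|i-i'|}\le\min\Big\{1,\frac3{L(1-z)}\Big\}\le\frac4{1+L(1-z)} .
\]

By the spectral theorem, the variance of the ergodic average is at most

\[
\frac4L\,\sup_{f\ne0}\frac{\langle t-\bar\mu,f\rangle^2}{\mathcal D(f)/k+\|f\|^2/L}\le C\Big(\frac\tau s+\frac{\tau D}{k^2}\Big),
\]

where the inequality follows from (23). The average is unbiased, and the right side is at most \(C\tau/s\) for \(s\le k^2/D\). ∎

**Proof of Lemma 3.** Write \(\Phi(\gamma)=\Phi(0)+\sum_jb_j\gamma_j+\frac12\gamma^TA\gamma\), with \(A\) symmetric and zero on the diagonal. Put \(L=\log n\) and \(z_j=(L+2b_j)^{1/2}\).

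Choose centred predictors with Gram matrix \(I-A/L\), and a centred response of unit length whose inner product with predictor \(j\) is \(z_j/\sqrt n\). Such vectors exist for large \(n\), because their prescribed joint Gram matrix tends to the identity. Then

\[
\mathrm{SSE}(\gamma)=1-n^{-1}z_\gamma^T(I-A_{\gamma\gamma}/L)^{-1}z_\gamma .
\]

Expanding the inverse and the logarithm gives

\[
-\tfrac n2\log\mathrm{SSE}(\gamma)=\tfrac12|\gamma|L+\Phi(\gamma)-\Phi(0)+O(1/L).
\]

The first term cancels the factor \((1+n)^{-|\gamma|/2}\) in (1), up to \(o(1)\). The logarithms of the remaining factors vary with \(\gamma\) by \(o(1)\). Rescaling \(y\) adds an arbitrary constant to all log marginal likelihoods, which supplies \(\Phi(0)\). All errors are uniform for bounded coefficients. ∎

**Proof of Theorem 1.**

*The family.* For each integer \(T\in[\tau D,k^2]\), put \(\chi_T=c_0T^{-1/2}\) and \(\zeta_T=\chi_T\sigma_0^2/2\). The small absolute constant \(c_0\le1/2\) is chosen below.

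We take \(\Lambda\) to be a multiple of \(\eta\), so that it does not affect whether a value of (4) is a rounding tie. Choose \(\ell_0\) so that none of the values of (4) that are free of \(J\) is a tie. Every other value is a tie with probability zero.

For each of the finitely many \(\zeta\in\{0\}\cup\{\zeta_T\}\), choose a compact set \(\mathcal J_\zeta\) with \(\mathbb Q_\zeta(J\in\mathcal J_\zeta)\ge0.9\), on which the conclusions of Lemma 2 hold and no ties occur. Let \(\mathcal F\) consist of the data sets that Lemma 3 gives for \(\Phi_J\), with \(J\in\bigcup_\zeta\mathcal J_\zeta\). We take first \(\Lambda\) and then \(n\) sufficiently large.

By compactness, every evaluation then equals the rounded value of \(\Phi_J(\gamma)\). The posterior can also be made as close to \(\pi\) in total variation as we wish, uniformly on the family. In particular, the stated bounds on \(\mu\) and model size hold, and

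\[
|\mu-\bar\mu(\zeta)|\le C(\tau D)^{1/2}/k\qquad(J\in\mathcal J_\zeta).\tag{24}
\]

*Part (a).* The covariance matrix under \(\pi\) is nonsingular, since its support contains zero and all unit vectors. So the proposals converge uniformly to their ideal values. Moves out of the support of \(\pi\) have acceptance probability tending to zero, and rounding changes each other acceptance probability by at most \(2\eta\).

There are at most \(k^3\) updates. The actual and ideal runs can therefore be coupled to agree except with probability \(3k^{-3}\). Part (a) follows from Lemma 2.

*Part (c).* Differences of the evaluations at models with at most two predictors determine every coefficient of \(\Phi_J\) to within \(2\eta\). They therefore determine all log marginal likelihoods, and hence \(\mu\), to within \(Ck^2\eta\le Ck^{-4}\).

*Part (b).* Write \(\chi=\chi_T\) and \(\zeta=\zeta_T\). Draw \((J,\gamma)\) from either \(\mathbb Q_0\) or \(\mathbb Q_\zeta\). Suppose that a procedure sees \(\gamma\) and then at most \(100T\) adaptively chosen exact values of \(\Phi_J\). We bound the total variation distance between the two laws of what it sees.

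By Lemma 1, the two laws of \(\gamma\) are within \(C\chi(\tau D)^{1/2}\le Cc_0\). Condition on a common value of \(\gamma\) and on the random seed. The two laws of \((J_{ii'})_{i<i'}\) are normal with means \(\sigma_0^2\mathbf s\) and \(\sigma^2\mathbf s\), and covariances \(\sigma_0^2I\) and \(\sigma^2I\). Here \(\mathbf s=(x_ix_{i'})_{i<i'}\) and \(\sigma^2=(1-\chi)\sigma_0^2\).

Each value of \(\Phi_J\) is a known constant plus a linear functional of \(J\). Discard redundant queries, orthonormalize the others, and add queries if necessary. Since \(T\le ck^2\), we may suppose that exactly \(100T\) orthonormal directions \(e_1,e_2,\dots\) are measured, each determined by the preceding answers.

Given those answers, the next answer is normal with mean \(\sigma^2\langle e_r,\mathbf s\rangle\) and variance \(\sigma^2\) under \(\mathbb Q_\zeta\). The same holds with \(\sigma_0^2\) under \(\mathbb Q_0\). The conditional Kullback–Leibler divergence is

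\[
\tfrac12\{-\chi-\log(1-\chi)\}+\tfrac12\chi^2\sigma_0^2\langle e_r,\mathbf s\rangle^2 .
\]

By the chain rule and Bessel's inequality, the total divergence is at most \(\chi^2\{100T+\sigma_0^2F(N)\}\). Its average over \(\gamma\) is at most \(C\chi^2(T+D)\le Cc_0^2\). By Pinsker's inequality, the overall total variation distance is at most \(Cc_0\). Choose \(c_0\) to make this at most \(1/2\).

By Lemma 1,

\[
\Delta_*=\bar\mu(0)-\bar\mu(\zeta)\ge c(\tau D/T)^{1/2}.
\]

If \(T\le ck^2\) with \(c\) small enough, the right side of (24) is at most \(\Delta_*/4\).

Suppose that an algorithm has cost at most \(T\) and mean squared error at most \(\Delta_*^2/1600\) throughout \(\mathcal F\). Give it \(\gamma\) as its starting draw, and answer its queries with rounded values of \(\Phi_J\). Stop it if it requests more than \(100T\) values. Otherwise decide between \(\mathbb Q_0\) and \(\mathbb Q_\zeta\) according to which value of \(\bar\mu\) is nearer to its output.

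Under either hypothesis, \(J\) is outside the corresponding compact set with probability at most \(0.1\). Using an ideal draw in place of a posterior draw changes probabilities by at most \(0.01\). By Markov's inequality, early stopping and an estimation error of at least \(\Delta_*/4\) each have probability at most \(0.01\). The test thus errs with probability at most \(0.13\) under either hypothesis. This requires total variation distance at least \(0.74\), a contradiction. ∎

**Proof of Theorem 2.** Put \(s=\lceil C\tau/\varepsilon^2\rceil\). If \(s\le k^2/D\), use the untuned sampler for \(s\) sweeps. Otherwise use Theorem 1(c), at cost at most \(k^2<Ds\). This gives the upper bound.

For the lower bound, suppose that an algorithm has cost \(T_0\le c'\min(\tau D/\varepsilon^2,k^2)\). Theorem 1(b), with \(T=\lceil\max(T_0,\tau D)\rceil\), gives a mean squared error of at least \(c\min(1,\varepsilon^2/c')\). This exceeds \(\varepsilon^2\) when \(c'\) and \(\varepsilon\) are small enough. ∎

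## APPENDIX B

We prove (22). A crude Poincaré inequality, obtained by the comparison argument of Holley and Stroock (1987), is combined with an integrated Bakry–Émery inequality that holds up to a very small error. The latter method was developed for jump processes by Boudou et al. (2006). Inequality (26) below is a variant of the two-spin estimate of Wang (2026). We need a remainder weighted by both conditional variances, so we give a proof. Constants in this appendix do not depend on \(\theta\).

*Preliminaries.* Given \(\gamma\), the ratio \(\varpi/(1-\varpi)\) is a ratio of independent gamma variables. When \(N<M\), the numerator has shape at most \(10D\) and the denominator has shape at least \(k/2\). Chernoff bounds and (7) show that \(\rho\le C_1D/k\), except with \(\mathbb Q\)-probability \(k^{-30}+2e^{-D}\).

The supremum in (22) is at most one. It therefore suffices to bound its conditional expectation by \(Ck^3e^{-3D/5}\), given any \((\varpi,t)\) with \(\rho\le C_1D/k\). From now on we condition in this way and drop the subscript \(\rho\).

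Let \(\nu\) be the product law proportional to \(\rho^N\), and let \(Z=E_\nu e^U\). Under the conditioned \(\mathbb Q\), the matrix \(J\) has density \(Z/E_{\mathbb P}Z\) with respect to \(\mathbb P\). The law of \(x\) is proportional to \(\nu(x)e^{-\zeta F(N)}\), and the law of \(J\) given \(x\) is as in Section 4.1.

Choose \(M'=C_2D\) so that \(\nu(N>M')\le e^{-D}\). The same bound holds under \(\mathbb Q\), because the tilt is decreasing. For \(N\le M'\), the variable \(U(x)\) is normal with mean and variance \(O(\theta D)\), both under \(\mathbb P\) and under \(\mathbb Q\) given \(x\). For small \(\theta\), therefore,

\[
\mathbb Q(U>D/10)\le2e^{-D},\qquad (\mathbb P\otimes\nu)(U<-D/10)\le2e^{-D},\qquad E_{\mathbb P}Z\ge\tfrac12e^{-D/10}.
\]

Write \(\mathcal L=\sum_{j\ge2}\mathcal L_j\), where \(\mathcal L_jf=f-E(f\mid\gamma_{-j})\). Let \(v_j=\mathrm{var}(\gamma_j\mid\gamma_{-j})\), which is zero when the partner of \(j\) is included. In that case put \(\partial_jf=0\). Then

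\[
\mathcal E(f)=E\sum_jv_j(\partial_jf)^2=\sum_{\text{edges }(x,x')}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\{f(x)-f(x')\}^2 .
\]

Condition on all pairs except pair \(i\). Its three states have weights \(1,o_+,o_-\), with \(o_+o_-\le\rho^2\le1\). The nonzero eigenvalues of \(\mathcal L_{2i}+\mathcal L_{2i+1}\) are

\[
1\pm\Big\{\frac{o_+o_-}{(1+o_+)(1+o_-)}\Big\}^{1/2}\ge\frac12 .
\]

The same calculation for the product law gives \(\mathrm{var}_\nu f\le2\mathcal E_\nu(f)\), where \(\mathcal E_\nu\) is the Gibbs Dirichlet form of \(\nu\).

*A crude inequality.* Let \(|f|\le1\). Then

\[
\mathrm{var}_\pi f\le4\pi(U>D/10)+2e^{D/10}Z^{-1}\mathcal E_\nu(f).
\]

An edge whose endpoints both have \(U\ge-D/10\) has \(\nu\)-weight at most \(Ze^{D/10}\) times its \(\pi\)-weight. The other edges contribute at most \(4k\,\nu(U<-D/10)\) to \(\mathcal E_\nu(f)\). Hence

\[
\mathrm{var}_\pi f\le2e^{D/5}\mathcal E(f)+\epsilon_1,\qquad E_{\mathbb Q}\epsilon_1\le Cke^{-4D/5},\tag{25}
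\]

where \(\epsilon_1=4\pi(U>D/10)+8ke^{D/10}Z^{-1}\nu(U<-D/10)\).

*Two indicators.* Consider binary variables \(I_1,I_2\) with log odds ratio \(K\) and arbitrary margins. There is an absolute \(c_1>0\) such that \(|K|\le c_1\) implies

\[
E(\mathcal L_1f\,\mathcal L_2f)\ge-K\,E(v_1v_2\,\partial_1f\,\partial_2f)-CK^2E\big[v_1v_2\{(\partial_1f)^2+(\partial_2f)^2\}\big].\tag{26}
\]

To prove this, put \(V=\mathrm{var}(I_1)\mathrm{var}(I_2)\), and let \(p_1,p_2\) be the full conditional probabilities. Each cell probability equals the product of its margins times \(1+O(K)\). Thus \(v_1v_2=V\{1+O(K)\}\), and each cell probability multiplied by \(|I_1-p_1||I_2-p_2|\) is also \(V\{1+O(K)\}\). The covariance of the indicators is \(c_{12}=KV\{1+O(K)\}\), so

\[
E\{(I_1-p_1)(I_2-p_2)\}=-c_{12}+c_{12}^3/V=-KV+O(K^2V).
\]

Write \(\partial_1f=f_1+f_{12}(I_2-\frac12)\) and \(\partial_2f=f_2+f_{12}(I_1-\frac12)\). Since \(\mathcal L_jf=(I_j-p_j)\partial_jf\), expansion over the four cells gives

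\[
\begin{aligned}
&E(\mathcal L_1f\,\mathcal L_2f)+K\,E(v_1v_2\,\partial_1f\,\partial_2f)\\
&\qquad\ge V\{(1-C|K|)f_{12}^2-C|Kf_{12}|(|f_1|+|f_2|)-CK^2|f_1f_2|\}\\
&\qquad\ge V\{\tfrac12f_{12}^2-CK^2(f_1^2+f_2^2)\}.
\end{aligned}
\]

The pointwise bound \(f_1^2+f_2^2\le2(\partial_1f)^2+2(\partial_2f)^2+f_{12}^2\) now proves (26).

*Summing over indicators.* For predictors \(j,j'\) in different pairs \(i,i'\), the conditional log odds ratio is

\[
K_{jj'}=(-1)^{j+j'}J_{ii'}-\sigma_0^2/2.
\]

Put \(K_{jj'}=0\) within a pair, and let \(\mathbf V=\mathrm{diag}(v_j)\). Suppose that \(\max|K_{jj'}|\le c_1\). Expand \(\|\mathcal Lf\|^2\), using the eigenvalue bound within pairs and (26) between pairs. This gives

\[
\|\mathcal Lf\|^2\ge E\Big[\{\tfrac12-A(x)\}\sum_jv_j(\partial_jf)^2\Big],
\]

where, with \(\|\cdot\|\) the operator norm for matrices,

\[
A(x)=\|\mathbf V^{1/2}K\mathbf V^{1/2}\|+C\max_j\sum_{j'}K_{jj'}^2v_{j'} .
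\]

We show that \(\mathbb Q\{A(x)>1/4\}\le Cke^{-D}\). Fix \(x\) with \(N\le M'\), and write \(J_{ii'}=\sigma^2x_ix_{i'}+G_{ii'}\) off the diagonal. For an empty pair \(i\), write \(h_i=\sigma N^{1/2}\xi_i\), so that the \(\xi_i\) are independent standard normal variables. If \(N=0\), take them independent of \(G\). Put \(\xi_i=0\) for occupied pairs.

Fix one pair \(i_0\). Set \(\kappa_i=1\) if \(i\) is occupied or \(i=i_0\), and \(\kappa_i=\min(1,\rho e^{|\xi_i|})\) otherwise. Since \(\sigma^2M'\le1\), both members of pair \(i\) have \(v_j\le\kappa_i\). For empty \(i\ne i_0\),

\[
E\exp\{\kappa_i(1+\xi_i^2)/8\}\le1+C\rho,
\]

and for each other \(i\) this expectation is at most \(C\). A Chernoff bound gives

\[
\sum_i\kappa_i(1+\xi_i^2)\le CD\tag{27}
\]

except with probability \(e^{-D}\).

Condition on \(\xi\) satisfying (27), and put \(\mathbf T=\mathrm{diag}(\kappa_i^{1/2})\). The conditional mean of \(G\) is \(\sigma(\xi x^T+x\xi^T)/\sqrt N\), or zero if \(N=0\). By (27), it contributes at most \(C\sigma\sqrt D\) to \(\|\mathbf TG\mathbf T\|\).

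For the centred part we use two standard facts (Vershynin, 2018, Chapters 5 and 8). Chevet's inequality gives \(E\|\mathbf TG_0\mathbf T\|\le C\|\mathbf T\|\|\mathbf T\|_F\) when \(G_0\) has independent standard normal entries. Also, an \(L\)-Lipschitz function of independent standard normal variables exceeds its mean by \(z\) with probability at most \(\exp\{-z^2/(2L^2)\}\).

Adding an independent centred Gaussian matrix to \(G-E(G\mid\xi)\) produces a matrix distributed as \(\sigma(G_0+G_0^T)/\sqrt2\). By Jensen's inequality and Chevet's inequality, the weighted norm of the centred part therefore has mean at most \(C\sigma\sqrt D\). Its Lipschitz constant is at most \(\sqrt2\sigma\). Hence

\[
\|\mathbf TG\mathbf T\|\le C\sigma\sqrt D\le C\sqrt\theta
\]

except with a further probability \(e^{-D}\).

The nonrandom parts of the entries of \(K\) are at most \(2\sigma_0^2\) in absolute value, and contribute at most \(C\sigma_0^2\sum_i\kappa_i\le C\theta\) to its weighted norm. So \(K\), multiplied on both sides by the weights \(\kappa_i^{1/2}\) of the corresponding pairs, has norm at most \(C\sqrt\theta\). This bounds the first term of \(A(x)\). Since \(\kappa_{i_0}=1\), it also gives \(\sum_{j'}K_{jj'}^2v_{j'}\le C\theta\) for both members \(j\) of pair \(i_0\). A union bound over \(i_0\), with \(\theta\) small, proves the claim about \(A(x)\).

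Normal tail bounds also give \(\mathbb Q(\max|K_{jj'}|>c_1)\le k^2e^{-D}\). Outside that event \(A(x)\le Ck\) for every \(x\). Moreover \(\sum_jv_j(\partial_jf)^2\le k\) whenever \(|f|\le1\). Thus all such \(f\) satisfy

\[
\|\mathcal Lf\|^2\ge\tfrac14\mathcal E(f)-\epsilon_2,\qquad E_{\mathbb Q}\epsilon_2\le Ck^3e^{-D},\tag{28}
\]

where \(\epsilon_2=Ck^2\pi(A>1/4)+k\,1(\max|K_{jj'}|>c_1)\).

*Conclusion.* Let \(|f|\le1\) and \(f_s=e^{-s\mathcal L}f\), so that \(|f_s|\le1\). By (28),

\[
\frac d{ds}\mathcal E(f_s)=-2\|\mathcal Lf_s\|^2\le-\tfrac12\mathcal E(f_s)+2\epsilon_2 .
\]

Hence \(\mathcal E(f_{2D})\le ke^{-D}+4\epsilon_2\). The spectral theorem and (25) give

\[
\|\Pi f\|^2\le e^{D/5}\,\mathrm{var}_\pi(f_{2D})\le2e^{2D/5}(ke^{-D}+4\epsilon_2)+e^{D/5}\epsilon_1 .
\]

The right side does not depend on \(f\) and has expectation at most \(Ck^3e^{-3D/5}\). With (2), this proves (22). ∎
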